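# Private Prediction That Is Never Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private predictor of Bassily, Thakkar and Thakurta answers stable queries without noise and returns ⊥ on the rest. We ask whether its answers can be made *always correct*, and how often it must then return ⊥. For every class of star number $\mathfrak s\ge2$, the optimal abstention rate with $n$ private examples and $\delta\le1/(4n^2)$ is $\Theta(\min\{1,\ \mathfrak s\log(1/\delta)/(\epsilon n)\})$, whatever the number of queries. A batch of any size therefore costs as much as one query, up to a universal constant. The main tool is a distance to instability for *sets* of queries, which needs no cut-off on the number of unstable queries.

## 1. DP prediction: the standard guarantee

A private training set $S=((x_1,y_1),\dots,(x_n,y_n))$ has i.i.d. features from a distribution $D$, labeled by some $c\in\mathcal H\subseteq\{0,1\}^X$. Public queries $\tilde x_1,\dots,\tilde x_m$ are also drawn from $D$. An algorithm must label them while being $(\epsilon,\delta)$-differentially private (DP) with respect to replacing one record of $S$. Privacy is required on all inputs, including inconsistent ones.

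Bassily, Thakkar and Thakurta [BTT18] let an ensemble vote. Their algorithm releases the winning label when the vote is stable and ⊥ otherwise. This leaves two issues.

- A stable vote can be wrong, and the recipient cannot tell when it is.
- Tolerating $T$ unstable queries takes about $\sqrt T/\epsilon$ voters, so the guarantee weakens as $m$ grows.

## 2. DP prediction: an alternative guarantee

Call an algorithm **reliable** if, for every $c\in\mathcal H$, every training set labeled by $c$ and all queries, its $j$-th answer is $c(\tilde x_j)$ or ⊥ with probability one. This promise survives distribution shift and adversarial queries. The **abstention rate** is the expected fraction of ⊥ answers on i.i.d. inputs, in the worst case over $c$ and $D$.

> **Question.** What is the smallest abstention rate of a reliable private algorithm, and how does it depend on the number of queries?

The goals are:

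- to determine this rate for every class;
- to find a notion of stability under which unstable queries consume no privacy budget;
- to transfer reliability to a classifier that can be published.

**Notation.** For a sequence $A$ of examples, $V(A)$ is the set of hypotheses in $\mathcal H$ consistent with $A$. We write $A_{-R}$ for $A$ without the positions in $R$. We say $A$ **entails** $(x,y)$ if every $h\in V(A)$ has $h(x)=y$. This holds vacuously if $V(A)$ is empty.

For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree. If $A$ is labeled by $c$, then $A$ entails $(x,y)$ exactly when $y=c(x)$ and $x\notin\mathrm{DIS}(V(A))$. For $G\subseteq X$, we write $|A\cap G|$ for the number of entries of $A$ with feature in $G$, counted with multiplicity.

The **star number** $\mathfrak s$ [HY15] is the largest $s$ for which there are $x_1,\dots,x_s\in X$ and $h_0,\dots,h_s\in\mathcal H$ such that $h_i(x_j)\ne h_0(x_j)$ if and only if $i=j$. Such points form a *star centered at $h_0$*. Thresholds have $\mathfrak s=2$, parities on $d$ bits have $\mathfrak s=d$, and intervals have $\mathfrak s=\infty$.

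Throughout, $\mathfrak s\ge2$, $0<\epsilon\le1$ and $0<\delta<1$. We make the usual measurability assumptions, which hold automatically for countable $X$.

## 3. Related work

- Reliable learning goes back to [RS88] and was developed in [EW10]. Without privacy, the optimal abstention rate is $\Theta(\min\{1,\mathfrak s/n\})$ [Han16]. A recent interpolation between reliable and ordinary learning appears in [Jia26].
- Releasing one stable value exactly is the subject of propose-test-release [DL09] and distance to instability [ST13]. The extension to many queries through the sparse vector technique is due to [BTT18].
- Other work on private prediction and public features includes [DF18, ABM19, NB20, NNSY23, Yan26]. It bounds the error rate and does not give reliability.
- Private set union [GGK+20], individual charging [KMS21] and the matching approach of [KS23] limit the contribution of each record. There, each record contributes on its own. Entailment can instead depend on arbitrary combinations of records.
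- For linear spans in dimension $d$, [KMMST25] efficiently and privately find a subspace of the span that misses $\tilde O(d^2)$ inputs, without public data. This is the closest reliable private learner we know.
- [LRSS25, AAS26] privately evaluate arbitrary functions through their behavior under deletions. For $d$ outputs, [AAS26] use deletion depth $\tilde O(d^{2.5})$ and return approximate values.

We know of no earlier study of the question in Section 2. For comparison, one can run [BTT18] with $k$ reliable voters. Ignoring logarithms, each voter abstains at rate $k\mathfrak s/n$, so $T\approx mk\mathfrak s/n$ and $k\approx\sqrt T/\epsilon$. This gives rate $m\mathfrak s^2/(\epsilon n)^2$ once $m>\epsilon n/\mathfrak s$. Switching to a student at the best moment caps the rate at $\mathfrak s^{3/2}/(\epsilon n)$.

Our proofs borrow several ideas:

- the exponential mechanism [MT07] and its use for choosing small synthetic datasets [BLR08];
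- Lipschitz envelopes over deletions [RS16];
- the deficiency argument familiar from Hall's theorem;
- the counting technique of Clarkson and Shor [CS89].

## 4. Results

1. **A paradigm for jointly stable queries** (Theorem 1). Suppose that, after $T$ queries are set aside, hiding any $r$ records unsettles at most $r/K$ of the others, where $K\approx\log(m/\delta)/\epsilon$. Then all but $2T+\delta$ queries, in expectation, can be answered exactly. The algorithm is not told $T$, and $K$ does not depend on it.

2. **The optimal rate for reliable classification** (Theorem 7). For every class, every $m\ge1$ and every $\delta\le1/(4n^2)$, the optimal abstention rate is
$$\Theta\left(\min\left\{1,\ \frac{\mathfrak s\log(1/\delta)}{\epsilon n}\right\}\right),$$
with universal constants.

3. **A reliable private learner via knowledge transfer** (Theorem 6). It abstains on mass $\alpha$ using $O(\mathfrak s/\alpha)$ public features and $O(\mathfrak s\log(\mathfrak s/(\alpha\delta))/(\alpha\epsilon))$ private examples. It also gives a label-private learner.

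4. **Extension to learning without public features** (Theorems 9 and 10). On a finite domain, the same upper bound holds with $\log(|X|/\delta)$ in place of $\log(1/\delta)$. No infinite class can be learned reliably and privately without public data.

The algorithms access $\mathcal H$ only through consistency tests. They take exponential time in general.

## 5. Generic paradigm for jointly stable queries

A **system of $N$ claims** assigns a set $U_S(R)\subseteq[N]$ to each dataset $S$ of $n$ records and each $R\subseteq[n]$. These are the claims left unsupported when the records in $R$ are hidden. We require:

- (a) $U_S(R)\subseteq U_S(R')$ whenever $R\subseteq R'$;
- (b) $U_S(R)=U_{S'}(R)$ whenever $S$ and $S'$ agree outside $R$.

The **valid** claims are $C_S=[N]\setminus U_S(\emptyset)$.

**Definition.** A set $B\subseteq[N]$ is **$K$-stable** at $S$ if
$$|B\cap U_S(R)|\le |R|/K\qquad\text{for every }R\subseteq[n].$$
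Let $T_K(S)$ be the minimum of $|C_S\setminus B|$ over $K$-stable sets $B$.

A $K$-stable set contains only valid claims, and its subsets are $K$-stable.

Arbitrary queries $f_1,\dots,f_m$ with finite ranges fit this framework. The claim "$f_j=v$" is supported when $f_j$ equals $v$ on every dataset that agrees with $S$ outside $R$. The valid claims are then the true answers. A single true answer is $K$-stable exactly when changing fewer than $K$ records cannot alter it, which is the usual distance to instability.

**Idea.** Choose the whole set of answers at once, rewarding its size and penalizing its worst violation of stability. The penalty for an invalid claim exceeds its reward, regardless of which other claims are chosen. Validity therefore needs a union bound over only $N$ claims, although there are $2^N$ possible outputs.

**Algorithm Release**

*Inputs:* a dataset $S$, a system of $N$ claims, parameters $\epsilon,\delta$, and $K\ge6L/\epsilon$, where $L=\ln(4N/\delta)$.

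1. For $B\subseteq[N]$, define
$$\Phi_S(B)=\max_{R\subseteq[n]}\big(|B\cap U_S(R)|-|R|/K\big).$$
2. Sample $B\subseteq[N]$ with probability proportional to $\exp\big(2L|B|-3L\,\Phi_S(B)\big)$.
3. Output $O=B\cap C_S$.

**Theorem 1.** *Release is $(\epsilon,\delta)$-DP and outputs only valid claims. On every dataset,*
$$\mathbb E\,|C_S\setminus O|\le 2T_K(S)+\delta .$$

We use the following fact twice in the paper.

(∗) *Suppose an $(\epsilon,0)$-DP algorithm, with $\epsilon\le1$, has its output altered with probability at most $\beta$ on every input. The result is $(\epsilon,4\beta)$-DP.*

Indeed, every event probability changes by at most $\beta$, so the additive term in the privacy inequality is at most $(1+e^\epsilon)\beta\le4\beta$.

*Proof of Theorem 1.* **Privacy.** Let $S,S'$ differ at position $i$. By (a) and (b),
$$U_S(R)\subseteq U_S(R\cup\{i\})=U_{S'}(R\cup\{i\}).$$
Hence $\Phi_{S'}(B)\ge\Phi_S(B)-1/K$, and symmetrically. Each exponent in Step 2 changes by at most $3L/K\le\epsilon/2$. So $B$ is $(\epsilon,0)$-DP.

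An invalid claim belongs to $U_S(R)$ for every $R$. Therefore
$$\Phi_S(B)=\Phi_S(B\cap C_S)+|B\setminus C_S|,$$
and the weight of $B$ factors as
$$\exp\big(2L|O|-3L\,\Phi_S(O)\big)\cdot e^{-L|B\setminus C_S|}.\tag{1}$$
Each invalid claim is thus sampled with probability at most $e^{-L}$. Step 3 alters $B$ with probability at most $Ne^{-L}=\delta/4$, and (∗) applies.

**Accuracy.** Write $T=T_K(S)$, and $u(o)=|C_S\setminus o|$ for $o\subseteq C_S$. By (1), the law of $O$ is proportional to the first factor there. Now $\Phi_S\ge0$, with equality on $K$-stable sets. Comparing $o$ with a largest $K$-stable set gives
$$\Pr[O=o]\le e^{2L(T-u(o))}.$$
Consequently
$$\mathbb E\,e^{Lu(O)}\le e^{2LT}\sum_{o\subseteq C_S}e^{-Lu(o)}\le e^{2LT}(1+e^{-L})^N\le e^{2LT+\delta/4}.$$
Jensen's inequality and $L\ge1$ finish the proof. ∎

Individual stability would not suffice here. Fingerprinting codes give $\tilde O(k^2)$ votes among $k$ records whose unanimous outcomes cannot all be reported privately [BUV14]. In that example the same $k$ records control every query, which joint stability forbids.

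The next lemma finds a large stable set.

**Lemma 2.** *Let $R^*$ maximize $|C_S\cap U_S(R)|-|R|/K$. Then $B^*=C_S\setminus U_S(R^*)$ is $K$-stable, and*
$$|C_S\setminus B^*|\le2\max_R\Big(|C_S\cap U_S(R)|-\frac{|R|}{2K}\Big).$$

*Proof.* Drop the subscript $S$. For any $R$, the sets $B^*\cap U(R)$ and $C\cap U(R^*)$ are disjoint subsets of $C\cap U(R\cup R^*)$. By the choice of $R^*$,
$$|B^*\cap U(R)|\le|C\cap U(R\cup R^*)|-|C\cap U(R^*)|\le|R|/K .$$
Let $t=|C\cap U(R^*)|=|C\setminus B^*|$. Comparing $R^*$ with $\emptyset$ gives $t\ge|R^*|/K$. Hence $t-|R^*|/(2K)\ge t/2$. ∎

## 6. Privately answering classification queries without mistakes

**Algorithm Label**

*Inputs:* a training set $S$, parameters $\epsilon,\delta$, a positive multiple $M$ of $14$, and queries $\tilde x_1,\dots,\tilde x_m$ with $m\le M$.

1. Form the $2m$ claims $(\tilde x_j,y)$, indexed by $j\in[m]$ and $y\in\{0,1\}$.
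2. Let $U_S(R)$ consist of the claims not entailed by $S_{-R}$.
3. Run Release with $K=\lceil(6/\epsilon)\ln(8M/\delta)\rceil$, obtaining $O$.
4. If $O$ contains exactly one claim for query $j$, answer with its label. Otherwise answer ⊥.

Properties (a) and (b) hold on all datasets, consistent or not, so Label is $(\epsilon,\delta)$-DP. It is reliable because every released claim is entailed by $S$. Section 7 handles $m>M$.

### Analysis of the abstention rate

**Idea.** Hiding $R$ opens a disagreement region in which every training point belongs to $R$. The queries come from the same distribution but are much sparser. So the region should contain far fewer than $|R|$ queries, up to an additive $O(\mathfrak s)$. We need this for all regions simultaneously.

Assume $\mathfrak s<\infty$, fix the target $c$, and let
$$\mathcal G=\{\mathrm{DIS}(V):c\in V\subseteq\mathcal H\}.$$

**Lemma 3.** *Let $P,Q$ be independent i.i.d. samples from $D$ with $|P|\ge14|Q|$. Then*
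$$\mathbb E\sup_{G\in\mathcal G}\big(|Q\cap G|-|P\cap G|\big)\le\mathfrak s/2.\tag{2}$$
*If $|Q|=M$ is a multiple of $14$, then also*
$$\mathbb E\sup_{G\in\mathcal G}\big(|Q\cap G|-14M\,D(G)\big)\le\mathfrak s/2,\tag{3}$$
$$\mathbb E\sup_{G\in\mathcal G}\Big(\frac M{14}D(G)-|Q\cap G|\Big)\le\mathfrak s/2.\tag{4}$$

*Proof.* Enlarging $P$ only decreases the supremum in (2), so assume $|P|=14|Q|$. By exchangeability, we may fix the pooled points $w_1,\dots,w_\ell$ and let $Q$ be a uniformly random set of $\ell/15$ indices. Then $P$ is its complement.

For $I\subseteq[\ell]$, let $V_I$ be the set of hypotheses that agree with $c$ on $\{w_i:i\in I\}$. Define
$$\mathrm{cl}(I)=\{i:w_i\notin\mathrm{DIS}(V_I)\}\supseteq I.$$
Call $F$ *closed* if $\mathrm{cl}(F)=F$, and write $r(F)=\ell-|F|$.

For $G=\mathrm{DIS}(V)\in\mathcal G$, the set $F=\{i:w_i\notin G\}$ is closed. Indeed, $V\subseteq V_F$, so $G\subseteq\mathrm{DIS}(V_F)$ and $\mathrm{cl}(F)\subseteq F$. It therefore suffices to bound the expected maximum, over closed $F$, of
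$$Y_F=|Q\setminus F|-|P\setminus F|=2|Q\setminus F|-r(F).$$

*Counting closed sets.* Given a closed $F$, take an inclusion-minimal $A\subseteq F$ with $V_A=V_F$. For each $i\in A$, some hypothesis lies in $V_{A\setminus\{i\}}\setminus V_A$. Among the points indexed by $A$, it differs from $c$ exactly at $w_i$. These points form a star centered at $c$, so $|A|\le\mathfrak s$.

A uniformly random $I\subseteq[\ell]$ satisfies $A\subseteq I\subseteq F$ with probability at least $2^{-\mathfrak s-r(F)}$. In that case $V_I=V_F$, so $\mathrm{cl}(I)=F$. These events are disjoint for different $F$, and hence
$$\sum_{F\text{ closed}}2^{-r(F)}\le2^{\mathfrak s}.$$

*One closed set.* Every $J\subseteq[\ell]$ satisfies $\Pr[J\subseteq Q]\le15^{-|J|}$. Expanding the product gives
$$\mathbb E\,16^{|Q\setminus F|}=\mathbb E\prod_{i\notin F}\big(1+15\cdot\mathbf 1[i\in Q]\big)\le2^{r(F)}.$$
Thus $\mathbb E\,4^{Y_F}\le2^{-r(F)}$. Summing over closed sets gives $\mathbb E\,4^{\max_FY_F}\le2^{\mathfrak s}$, and Jensen's inequality gives (2).

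For (3), take $|P|=14M$ in (2) and move the expectation over $P$ inside the supremum. For (4), apply (2) with $Q$ as the larger sample and a fresh sample of size $M/14$ as the smaller one. Then move the expectation over the fresh sample inside. ∎

**Theorem 4.** *If $n\ge28KM$ and $m\le M$, the expected number of queries on which Label abstains is at most $2\mathfrak s m/M+\delta$.*

*Proof.* For the analysis only, extend the queries to an i.i.d. sample $Q$ of size $M$, and extend the claim system accordingly. Let
$$G_R=\mathrm{DIS}(V(S_{-R}))\in\mathcal G.$$
No record outside $R$ lies in $G_R$, so $|S\cap G_R|\le|R|$.

Split $S$ into $2K$ blocks $P_1,\dots,P_{2K}$, each of size at least $14M$. For every $R$,
$$|Q\cap G_R|-\frac{|R|}{2K}\ \le\ \Delta:=\frac1{2K}\sum_{b=1}^{2K}\sup_{G\in\mathcal G}\big(|Q\cap G|-|P_b\cap G|\big).$$
By (2), $\mathbb E\Delta\le\mathfrak s/2$.

The valid claims are the true labels of the queries outside $G_\emptyset$. Therefore
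$$|C_S\cap U_S(R)|=|Q\cap G_R|-|Q\cap G_\emptyset|.$$
Apply Lemma 2, breaking ties for $R^*$ by a fixed order on the subsets of $[n]$. The stable set $B^*$ consists of the true labels of the queries outside $G_{R^*}$. Moreover,
$$|Q\cap G_{R^*}|\le|Q\cap G_\emptyset|+2\big(\Delta-|Q\cap G_\emptyset|\big)\le2\Delta .$$

Permuting the queries does not change $R^*$. So each query lies in $G_{R^*}$ with probability at most $\mathfrak s/M$.

Let $W$ and $W_0$ count the real queries in $G_{R^*}$ and $G_\emptyset$, respectively. Restricting $B^*$ to the real queries shows that the real instance has $T_K(S)\le W-W_0$. By Theorem 1, the expected number of abstentions is at most
$$\mathbb E\big[W_0+2(W-W_0)\big]+\delta\le2\,\mathbb EW+\delta\le2\mathfrak sm/M+\delta.\qquad∎$$

### A matching lower bound

**Theorem 5.** *Let $\delta\le1/(4n^2)$ and $2\le\mathfrak s\le\infty$. For every $m$, every reliable $(\epsilon,\delta)$-DP algorithm has abstention rate at least*
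$$\frac14\min\Big\{1,\ \frac{\mathfrak s\ln(1/\delta)}{8\epsilon n}\Big\}.$$

*Proof.* Take a star $x_1,\dots,x_s$ with hypotheses $h_0,\dots,h_s$ and $s\ge2$. Set
$$t=\frac{\ln(1/\delta)}{2\epsilon},\qquad p=\min\Big\{\frac t{2n},\ \frac1{s-1}\Big\}.$$
Let the target be $h_0$. Give each of $x_2,\dots,x_s$ mass $p$, and give $x_1$ the remaining mass.

Fix the queries, and suppose the $j$-th is $x_i$ with $i\ge2$. By Markov's inequality, with probability at least $1/2$ the training set contains $r\le t$ copies of $x_i$. Replace those copies by $(x_1,h_0(x_1))$. The new dataset is consistent with both $h_0$ and $h_i$, so on it the $j$-th answer must be ⊥.

By group privacy, on the original dataset the $j$-th answer differs from ⊥ with probability at most
$$re^{\epsilon r}\delta\le n\sqrt\delta\le1/2.$$
The abstention rate is therefore at least $(s-1)p/4$. Use $s-1\ge s/2$, and take $s=\mathfrak s$, or let $s\to\infty$ if $\mathfrak s=\infty$. ∎

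## 7. Reliable private learner via knowledge transfer

**Idea.** Every released label is correct, so everything those labels entail is correct too. The student can use the non-private reliable rule unchanged.

**Algorithm Transfer**

1. Run Label on $M$ public features $Q$, obtaining the labeled set $O$.
2. Publish the classifier $g_O$ that answers $y$ at $x$ if $y$ is the unique label for which $O$ entails $(x,y)$. Otherwise it answers ⊥.

**Theorem 6.** *Transfer is $(\epsilon,\delta)$-DP. If $S$ is labeled by $c\in\mathcal H$, then $g_O(x)\in\{c(x),\bot\}$ for all $x\in X$. If the inputs are i.i.d. and $n\ge28KM$, then*
$$\mathbb E\,D(\{x:g_O(x)=\bot\})\le49\,\mathfrak s/M.$$

*Proof.* Privacy follows by post-processing. The set $O$ is labeled by $c$, so $g_O$ never errs, and it abstains exactly on $G=\mathrm{DIS}(V(O))\in\mathcal G$.

No labeled query lies in $G$. Theorem 4 therefore gives $\mathbb E|Q\cap G|\le2\mathfrak s+\delta\le3\mathfrak s$. By (4),
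$$\frac M{14}\,\mathbb E\,D(G)\le3\mathfrak s+\frac{\mathfrak s}2.\qquad∎$$

Taking $M=14\lceil3.5\,\mathfrak s/\alpha\rceil$ gives the sample sizes in Section 4. For label privacy, set aside $M$ training examples, discard their labels and use their features as $Q$.

The proof of Lemma 3 uses only stars centered at $c$ inside the pooled sample. In Theorems 4 and 6, one may therefore replace $\mathfrak s$ by the expected size of the largest such star among $15M$ draws from $D$, or by $1$ if that is larger. This version also applies to classes with $\mathfrak s=\infty$.

**Theorem 7 (optimal rate).** *For every class with $\mathfrak s\ge2$, every $m\ge1$ and every $\delta\le1/(4n^2)$, the optimal abstention rate of a reliable $(\epsilon,\delta)$-DP algorithm is*
$$\Theta\big(\min\{1,\ \mathfrak s\log(1/\delta)/(\epsilon n)\}\big).$$

*Proof.* The lower bound is Theorem 5. For the upper bound, let
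$$K_0=\lceil(6/\epsilon)\ln(8n/\delta)\rceil=O(\log(1/\delta)/\epsilon),$$
and let $M$ be the largest multiple of $14$ with $28K_0M\le n$. If $M=0$ or $\mathfrak s=\infty$, always abstaining meets the bound. Otherwise $M\ge n/(56K_0)$ and $K\le K_0$.

If $m\le M$, use Label. Its rate is at most $2\mathfrak s/M+\delta\le3\mathfrak s/M$.

If $m>M$, run Transfer on the first $M$ queries and answer all queries with $g_O$. The rate on the first $M$ queries is at most $3\mathfrak s/M$. The remaining queries are independent of $O$, so the rate on them is at most $49\mathfrak s/M$. ∎

**Corollary 8 (online answers).** *In the setting of Theorem 7, suppose each query must be answered on arrival. There is a reliable algorithm, $(\epsilon,\delta)$-DP even against adaptively chosen queries, whose expected number of abstentions on $m$ i.i.d. queries is*
$$O\Big(m\,\frac{\mathfrak s\log(1/\delta)}{\epsilon n}+\mathfrak s\log n\Big).$$

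*Proof.* Take $K_0$ and $M$ as above. The claim is trivial if $M<28$. Otherwise use epochs of lengths $M_a=14\cdot2^a$ for $a=0,\dots,a^*$, where $M/4<M_{a^*}\le M/2$. Give epoch $a$ its own block of $28K_0M_a$ records. These blocks fit in $S$.

Abstain during epoch $0$. After each epoch, run Transfer on its queries and its block, and use the resulting classifier until the next one is available. Use the last classifier forever.

Each record enters at most one call to Transfer, which proves privacy. By Theorem 6, each of epochs $1,\dots,a^*$ has at most $98\mathfrak s$ expected abstentions. After them, the rate is at most $196\mathfrak s/M$. ∎

## 8. Extension: reliable private learning without public features

**Theorem 9.** *Let $X$ be finite and $\delta\le1/(4n^2)$. There is an $(\epsilon,\delta)$-DP learner that uses no public data and publishes a classifier that is never wrong. Its expected abstention mass is*
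$$O\big(\mathfrak s\log(|X|/\delta)/(\epsilon n)\big).$$

**Idea.** The learner chooses a short list $B$ of synthetic examples. It uses the stability penalty in both directions: the data should support $B$, and $B$ should support the data. Each round halves the number of records not yet entailed.

*Proof.* Add a blank example $*$, which constrains no hypothesis and is always entailed. Let $Z=(X\times\{0,1\})\cup\{*\}$. For sequences $A,B$ over $Z$ and $\gamma>0$, define
$$\Phi_\gamma(B\mid A)=\max_R\big(\#\{j:A_{-R}\text{ does not entail }B_j\}-\gamma|R|\big),$$
where $R$ ranges over sets of positions of $A$. As in Theorem 1:

- $\Phi_\gamma(B\mid A)$ is at least the number of entries of $B$ not entailed by $A$.
- Changing one entry of $A$ changes it by at most $\gamma$.
- Changing one entry of $B$ changes it by at most $1$.
- Blanking an entry of $B$ not entailed by $A$ lowers it by exactly $1$.

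Set
$$M=112\,\mathfrak s,\qquad\lambda=112\ln(8nM|Z|/\delta),\qquad\nu_0=60\lambda M/\epsilon .$$
Start with $A=S$. For $\nu=n,n/2,n/4,\dots$, as long as $\nu\ge\nu_0$, do the following.

1. With $\gamma=14M/\nu$ and $\kappa=M/(28\nu)$, define
$$E(B)=\Phi_\gamma(B\mid A)+\kappa\,\Phi_{1/(2\kappa)}(A\mid B).$$
2. Sample $B\in Z^M$ with probability proportional to $e^{-\lambda E(B)}$.
3. Blank the entries of $B$ not entailed by $A$, and release $B$.
4. Blank the entries of $A$ entailed by the released $B$.

Let $O$ be the concatenation of the released lists, and publish $g_O$. Every entry of $O$ is entailed by $S$, so $g_O$ is never wrong.

**Privacy.** Changing one entry of $A$ changes $E$ by at most $\gamma+\kappa\le15M/\nu$. So Step 2 is $(30\lambda M/\nu,0)$-DP, and $30\lambda M/\nu\le\epsilon/2$.

Blanking an unentailed entry of $B$ lowers the first term of $E$ by $1$ and raises the second by at most $1/2$. It therefore multiplies the weight by at least $e^{\lambda/2}$. For a fixed position, this map is at most $|Z|$-to-one. Hence Step 3 alters $B$ with probability at most
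$$M|Z|e^{-\lambda/2}\le\delta/(8n).$$
By (∗), each round is $(30\lambda M/\nu,\ \delta/(2n))$-DP.

Given the released lists, Step 4 acts on each record separately, so neighboring inputs continue to differ in at most one position. There are at most $n$ rounds, and
$$\sum_\nu30\lambda M/\nu\le60\lambda M/\nu_0=\epsilon.$$
Basic adaptive composition gives $(\epsilon,\delta)$-DP.

**Accuracy.** Suppose that at the start of a round $A$ is labeled by $c$ and has at most $\nu$ non-blank entries. Let $D'$ give mass $1/\nu$ to each non-blank entry and the remaining mass to $*$. Treat $*$ as an extra point on which all hypotheses agree. This leaves $\mathfrak s$ unchanged, and $D'(G)=|A\cap G|/\nu$ for $G\in\mathcal G$.

Draw $B^\circ\sim(D')^M$. As in Theorem 4, the disagreement region opened by hiding $R$ from a sequence contains at most $|R|$ entries of that sequence. Applying this to each term of $E$ gives
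$$E(B^\circ)\le\sup_{G\in\mathcal G}\big(|B^\circ\cap G|-14M\,D'(G)\big)+\frac12\sup_{G\in\mathcal G}\Big(\frac M{14}D'(G)-|B^\circ\cap G|\Big).$$
By (3) and (4), the right side has expectation at most $3\mathfrak s/4$. So some list has $E\le\mathfrak s$, and the sampled list satisfies
$$\Pr[E(B)>2\mathfrak s]\le|Z|^Me^{-\lambda\mathfrak s}=\big(|Z|e^{-\lambda/112}\big)^M\le\delta/(8n).$$
If $E(B)\le2\mathfrak s$ and Step 3 changes nothing, at most $2\mathfrak s/\kappa=\nu/2$ non-blank entries survive Step 4.

By induction, except with probability $\delta/4$, fewer than $\nu_0$ records of $S$ lie in $G=\mathrm{DIS}(V(O))$. The theorem is trivial for $n<14$. Otherwise, apply (4) to the first $14\lfloor n/14\rfloor$ records:
$$\lfloor n/14\rfloor\ \mathbb E\,D(G)\le\mathfrak s/2+\nu_0+n\delta/4 .$$
Finally, $\lambda=O(\log(|X|/\delta))$, because $\mathfrak s\le|X|$ and $n\le1/\delta$. ∎

By Theorem 5, this bound is optimal whenever $|X|\le\mathrm{poly}(1/\delta)$. Theorem 9 also covers every finite class, after merging points that no hypothesis distinguishes.

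No other class is learnable in this sense. To show this we use the following theorem of [ALMM19].

> There is an absolute constant $c_0>0$ with the following property. Suppose a $(0.1,\ c_0/(n^2\log n))$-DP learner, possibly improper, learns thresholds on $q$ ordered points from $n$ examples to error $1/16$ with probability $15/16$. Then $n=\Omega(\log^*q)$.

The combinatorial step in the next proof is known from work on the eluder dimension [LKFS22, Han24].

**Theorem 10.** *Let $\mathcal H$ be infinite, $n\ge2$, $\epsilon\le0.1$ and $\delta\le\min\{1/(4n^2),\ c_0/(n^2\log n)\}$. Every reliable $(\epsilon,\delta)$-DP learner that publishes a classifier without public data has worst-case expected abstention mass greater than $1/256$.*

*Proof.* Start with $V_0=\mathcal H$. Given an infinite $V_{i-1}$, pick $x_i\in\mathrm{DIS}(V_{i-1})$. Choose a label $y_i$ such that $V_i=\{h\in V_{i-1}:h(x_i)=y_i\}$ is infinite, and choose $h_i\in V_{i-1}\setminus V_i$. Then $h_i(x_j)=y_j$ for $j<i$, and $h_i(x_i)\ne y_i$.

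Color each pair $i<j$ by whether $h_i(x_j)=y_j$. Ramsey's theorem gives an infinite monochromatic set of indices.

If equality always holds on this set, any finite number of its points form a star, centered at a member of a sufficiently late $V_j$. Then $\mathfrak s=\infty$, and Theorem 5 gives abstention mass at least $1/4$.

Otherwise, $h_i(x_j)\oplus y_j=\mathbf 1[j\ge i]$ on this set. So $\mathcal H$ contains thresholds on arbitrarily many points, up to a known flip of labels. Suppose the expected abstention mass were always at most $1/256$. Replacing ⊥ by $0$ and applying Markov's inequality would give error at most $1/16$ with probability at least $15/16$. The same $n$ would work for every $q$, contradicting [ALMM19]. ∎

## 9. Summary

1. Jointly stable queries can be answered exactly, with a stability requirement that does not grow with the number of unstable queries.
2. Reliable private classification has optimal abstention rate $\Theta(\min\{1,\mathfrak s\log(1/\delta)/(\epsilon n)\})$ for any number of queries.
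3. Knowledge transfer preserves reliability and attains the same rate with a published classifier.
4. Without public features, exactly the finite classes can be learned reliably and privately.

Two questions remain open. Can the optimal rate be attained with polynomially many consistency tests? Can the additive $\mathfrak s\log n$ in the online bound be removed on general domains?
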